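# The Price of Reordering in Budgeted Sequence Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted sequence submodular maximization (BSSM) asks for an affordable sequence of items whose induced edges maximize a monotone submodular function. On a directed acyclic graph (DAG), the best order of any item set is known in advance. The algorithms GBM and POBM of Chen et al. therefore search over sets and evaluate each set only in its best order. We determine how far this design can go. With $n$ items and polynomially many utility queries, the best expected approximation ratio of any such algorithm on DAGs is
$$\Theta\Big(\frac{\log n}{\sqrt{n\log\log n}}\Big).$$
The impossibility result is unconditional and allows queries of every size. The matching algorithm handles arbitrary positive costs. We then show that the design loses a polynomial factor: a randomized polynomial-time algorithm that also evaluates suboptimal orders achieves $\Omega(n^{-1/3})$ on every DAG. On general directed graphs, the displayed ratio is optimal among all polynomial-query algorithms that learn the utility only by evaluating sequences.

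## 1 Introduction

Sequence submodular functions [Tschiatschek et al., 2017] describe selection tasks in which order matters, such as recommending movies or courses. Items are vertices of a directed graph. A sequence collects the edges that agree with its order, and its utility $f$ is a submodular function of these edges.

Chen et al. [2022] added item costs and a budget, and called the resulting problem BSSM. They gave a greedy algorithm GBM and a Pareto optimization algorithm POBM. On DAGs, both have a guaranteed ratio of $k^{-\Theta(k)}$, where $k$ is the budget divided by the smallest cost. Both sort every candidate topologically, by a function $RE$, before evaluating it. Sorting never lowers the utility, so this step appears to be free.

However, sorting discards information. Consider a movie $A_1$ and its sequel $A_2$, each worth 1 alone. For one viewer, the two values add up and the edge $(A_1,A_2)$ is worthless. For another, the movies are perfect substitutes, but the edge is worth 1. Both viewers give the sorted sequences $(A_1)$, $(A_2)$ and $(A_1,A_2)$ the values 1, 1 and 2. Only the wrong order $(A_2,A_1)$ tells them apart.

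We show that this cancellation can be arranged for sets of all sizes at once, and we measure its cost. For $Q$ queries, let
$$\rho(n,Q)=\sqrt{\frac{\ln Q\,\ln n}{n\ln\ln n}} .$$

We make four contributions. Firstly, for $Q\ge n$, every algorithm that evaluates only sorted sequences has ratio $O(\rho(n,Q))$ on DAGs. This covers GBM and POBM with any greedy rule, mutation operator or archive, and with any cutoff for infeasible solutions. Secondly, our algorithm SetBM attains this bound for $n^{14}\le Q\le\exp(n^{1/4})$, so even the logarithmic factors are exact. Thirdly, our algorithm SwapBM also evaluates unsorted sequences, and achieves $\Omega(n^{-1/3})$ on DAGs in polynomial time. Finally, in the same range of $Q$, the optimal ratio on general directed graphs with arbitrary sequence queries is $\Theta(\rho(n,Q))$. All proofs are in the Appendix.

## 2 Related Works

**Sequence Submodular Maximization.** For uniform costs, Tschiatschek et al. [2017] introduced the reordering step and the algorithm OMEGA, and Qian et al. [2018] applied Pareto optimization. Mitrovic et al. [2018; 2019] treated general graphs and obtained the ratio $1/(2d_{in}+1)$, where $d_{in}$ is the maximum in-degree. On dense graphs these guarantees are $O(1/n)$. Mitrovic et al. [2019] also excluded a polynomial-time ratio of $n^{-1/(\log\log n)^c}$, for some $c>0$, under the Exponential Time Hypothesis. We know of no published guarantee of order $n^{-1/2}$ or better for BSSM, and of no published matching query bound.

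**Query Lower Bounds.** Hiding a random set from a value oracle is a standard method [Goemans et al., 2009; Svitkina and Fleischer, 2011]. Bai and Bilmes [2018] used it for objectives with complementary items. We follow the indistinguishability argument of Svitkina and Fleischer, and borrow their idea of sampling until the overlap with the optimum is unusually large. Our new ingredients are an edge-submodular function that hides a dense subgraph at every query size, and an inequality that limits such hiding (Lemma 7).

**Densest $k$-Subgraph.** This is the special case of BSSM with unit costs and a utility that counts edges. Feige et al. [2001] obtained the ratio $\Omega(n^{-1/3})$, and slightly better, by combining single edges, high-degree vertices and neighborhoods. Our algorithms adapt that plan to costs and unknown submodular utilities. Bhaskara et al. [2010] reached $\Omega(n^{-1/4-\varepsilon})$ for this special case.

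## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph on $n$ items, with self-cycles allowed and no repeated edges. We call $G$ a DAG if self-cycles are its only cycles. A sequence $s$ lists distinct items and induces the edges $E(s)=\{(s_i,s_j)\in E: i\le j\}$. Its utility is $f(s)=h(E(s))$, where $h:2^E\to\mathbb R_{\ge0}$ is monotone and submodular.

**Definition 1. BSSM** [Chen et al., 2022]. *Given $G$, $f$, costs $c_v>0$ and a budget $\Delta$, maximize $f(s)$ subject to $C(s)=\sum_{v\in s}c_v\le\Delta$.*

An algorithm knows $G$, the costs and $\Delta$. It learns the utility by querying $f$, and its queries may exceed the budget. Its ratio is its expected utility divided by the optimal utility $\mathrm{OPT}$. Queries, arithmetic operations and random draws take unit time. Throughout, $n$ is sufficiently large and hidden constants are absolute.

For $U\subseteq V$, let $E[U]$ be the set of edges with both ends in $U$, and put $F(U)=h(E[U])$. On a DAG, $RE(U)$ lists $U$ in a fixed topological order. Hence $f(RE(U))=F(U)$, and no order of $U$ is better.

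**Definition 2. $RE$-based Algorithms.** *An algorithm for DAGs is $RE$-based if all its queries have the form $f(RE(U))$.*

OMEGA, GBM and POBM are $RE$-based.

**Theorem 1.** *Let $Q\ge n$. For every randomized $RE$-based algorithm making at most $Q$ queries, there is a DAG instance with $n$ items and unit costs on which its ratio is $O(\rho(n,Q))$.*

## 4 The SetBM Algorithm

GBM itself falls well short of Theorem 1. Take unit costs, $\Delta=n/2$, and let $h$ count edges. Put a complete DAG without self-cycles on half of the items, and only self-cycles on the other half. GBM picks the self-cycles and has ratio $O(1/n)$. This section gives an $RE$-based algorithm that meets the bound.

We discard unaffordable items, keeping the original value of $n$, and scale the costs so that $\Delta=1$. We also subtract $h(\emptyset)$, so that $h(\emptyset)=0$. A ratio proved for the shifted function also holds for the original one. Write $U+v=U\cup\{v\}$, $U-v=U\setminus\{v\}$, $F(v\mid U)=F(U+v)-F(U)$ and $z^+=\max\{z,0\}$.

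SetBM *records* feasible sets and returns the best one. It uses two procedures.

- **Complete$(A)$**, for a feasible set $A$. Record $A$ and every feasible $A+v$. Set $b=1-C(A)$ and $U=A$. While $C(U\setminus A)\le b/2$ and some $v\notin U$ has $c_v\le b/2$, add to $U$ such a $v$ maximizing $F(v\mid U)/c_v$. Record $U$.
- **Seed$(q)$**, for $q\in[0,1]^V$. Put each $v$ into $A$ independently with probability $q_v$. If $C(A)\le1/2$, run Complete$(A)$.

The difficult items are those of medium cost,
$$M=\{v: n^{-2/3}<c_v\le n^{-1/3}\}.$$
Let $p_v=1/(8nc_v)$ for $v\in M$, and $p_v=0$ otherwise. For a *scale* $x\in[1,n^{1/6}]$, let $W_x$ contain each $v$ independently with probability $xp_v$. Put $\Phi(B)=\mathbb E\,F(B\cup W_1)$.

The algorithm chooses a base set $B\subseteq M$. Given $B$, let $M'=M\setminus B$ and $Z=B\cup W_x$. For distinct $u,v\in M'$, define
$$D_{uv}(x)=\mathbb E\big[F(Z+u+v)-F(Z+u-v)-F(Z-u+v)+F(Z-u-v)\big].$$
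To *estimate* an expectation means to average $n^{11}$ fresh samples.

---

**Algorithm 1:** SetBM Algorithm

**Input:** a DAG $G$, the utility $f$, item costs, a query bound $Q$
**Output:** a feasible sequence

1. Run Complete$(\{v\})$ for every item $v$.
2. Set $U=\emptyset$. While $C(U)\le1/2$ and $E[U]\ne E[M]$, add to $U$ the ends of an edge of $E[M]\setminus E[U]$ with the largest gain in $F$ per added cost. Record $U$.
3. Set $B_0=\emptyset$. While $C(B_i)\le1/4$ and $B_i\ne M$, estimate $(\Phi(B_i+u)-\Phi(B_i))/c_u$ for all $u\in M\setminus B_i$, let $\delta_i$ be the largest estimate, and add its item to form $B_{i+1}$. Call the last set $B^*$. If $B^*=M$, set $B=M$. Otherwise let $B$ be the set $B_i$ with the least $\delta_i$.
4. Draw $x$ with $\ln x$ uniform on $[0,\frac16\ln n]$. For each $(u,v)\in E[M']$ with $u\ne v$, let $w_{uv}$ be the positive part of an estimate of $D_{uv}(x)$. All other $w_{uv}$ are 0.
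5. Draw $W_1$, and record $B^*\cup W_1$ if it is feasible.
6. Run Seed$(q)$, where $q_v=n^{-1/3}/8$ if $c_v\le n^{-2/3}$ and $q_v=0$ otherwise.
7. For each $u\in M'$, let $r_u=\sum_vp_vw_{uv}$ and run Seed$(q^u)$, where $q^u_v=\min\{1,\,p_vw_{uv}/(8c_vr_u)\}$. If $r_u=0$, take $q^u=0$.
8. Run Seed$(p)$ independently $N=\lceil\sqrt Q\,\rceil$ times.
9. **Return** $RE(U)$ for the recorded set $U$ with the largest $F(U)$.

---

Line 2 uses the greedy rule of GBM. Line 3 finds a base set relative to which no item has a large expected gain. Line 4 tries to measure the worth of each edge, and line 7 samples from the resulting weighted neighborhoods. A valuable edge can be masked, as in the movie example. We show that the total masking over all scales is bounded, so a random scale reduces it by a factor of order $\ln n$.

**Theorem 2.** *Let $G$ be a DAG and $n^{14}\le Q\le\exp(n^{1/4})$. SetBM is $RE$-based, makes at most $Q$ queries, runs in time polynomial in $Q$, and has ratio $\Omega(\rho(n,Q))$.*

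Taking $Q$ polynomial in Theorems 1 and 2 gives the ratio displayed in the abstract.

## 5 The SwapBM Algorithm

On a DAG, swapping two consecutive items changes only the edge between them. This measures the edge without masking.

Let $(u,v)\in E[M']$ with $u\neq v$, and let $Z=B\cup W_1$. Form $\sigma^+$ and $\sigma^-$ by inserting $u$ into $RE(Z+v-u)$ immediately before $v$ and immediately after $v$, respectively. Define
$$T_{uv}=\mathbb E[f(\sigma^+)-f(\sigma^-)].$$

---

**Algorithm 2:** SwapBM Algorithm

Run Algorithm 1 with two changes.

1. In line 4, set $x=1$ and estimate $T_{uv}$ in place of $D_{uv}(x)$.
2. Omit line 8.

---

**Theorem 3.** *Let $G$ be a DAG. SwapBM runs in polynomial time and has ratio $\Omega(n^{-1/3})$.*

By Theorem 1, an $RE$-based algorithm needs $\exp(\Omega(n^{1/3}\ln\ln n/\ln n))$ queries to match this guarantee.

Chen et al. give no guarantee for graphs with cycles. On general graphs, the advantage of unsorted queries disappears.

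**Theorem 4.** *Let $n^{14}\le Q\le\exp(n^{1/4})$. On general directed graphs, where edges may occur in both directions, the best ratio achievable with $Q$ arbitrary queries to $f$ is $\Theta(\rho(n,Q))$.*

**Remarks.** The impossibility results concern access through $f$. They do not cover algorithms that evaluate $h$ on arbitrary edge sets or read a formula for it. We have not optimized the polynomial running times.

## 6 Conclusion

We have determined, up to a constant factor, the best polynomial-query ratio of algorithms that reorder before they evaluate. On DAGs, evaluating suboptimal orders improves this ratio by a factor of at least $n^{1/6-o(1)}$. On general directed graphs, arbitrary sequence queries cannot improve its order of growth. We do not claim that the exponent $1/3$ is optimal for DAGs.

## 7 Appendix

Throughout, $L=\ln n$.

### 7.1 Proof of Theorem 1

Set
$$\lambda=\ln(n(Q+1)),\quad \bar\rho=\sqrt{\frac{\lambda L}{n\ln L}},\quad k=\Big\lceil\sqrt{\frac{\lambda n}{L\ln L}}\Big\rceil,\quad \kappa=\frac kn .$$
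Then $\bar\rho=\Theta(\rho(n,Q))$, $\lambda/(k\ln L)\le\bar\rho$ and $\kappa L\le2\bar\rho$. The theorem is trivial if $\bar\rho>1/2$, so we may assume $Lk\le n$.

Take $V=\{1,\dots,n\}$, $E=\{(u,v):u\le v\}$, unit costs and $\Delta=k$. For real $m\ge0$, let
$$t(m)=\min\Big\{m,\ k,\ \lambda+3\kappa m,\ \frac{\lambda+L\kappa m}{\ln L}\Big\}.$$
This function is concave and nondecreasing, with $t(0)=0$. For $j,\ell\ge0$, define
$$\Gamma(j,\ell)=\int_0^\infty\big((t(m)-j)^+\big)^2\,\frac{2(m-\ell)^+}{m^3}\,dm,\qquad \varphi(\ell)=\int_1^\infty t(\ell z)\,\frac{2(z-1)}{z^3}\,dz .$$
Both are finite because $t(m)\le\min\{m,k\}$.

For $S\subseteq V$, put $g_S(U)=\Gamma(0,0)-\Gamma(|U\cap S|,|U|)$. For $X\subseteq E$, let $N_X(v)=\{u:(u,v)\in X\text{ or }(v,u)\in X\}$. The hard utility is
$$h_S(X)=\sum_{v\in V}g_S(N_X(v))+\sum_{v\in S}|N_X(v)\cap S|+2\sum_{v\notin S}\varphi(|N_X(v)|).\tag{1}$$

**Lemma 1.** *The function $h_S$ is monotone and submodular, and $h_S(\emptyset)=0$.*

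**Proof.** Fix $m$, and let $\alpha(U)=((t(m)-|U\cap S|)^+)^2$ and $\beta(U)=(m-|U|)^+$. Adding $u\notin U$ decreases $\alpha\beta$ by
$$\big(\alpha(U)-\alpha(U+u)\big)\beta(U)+\alpha(U+u)\big(\beta(U)-\beta(U+u)\big).$$
Both $\alpha$ and $\beta$ are non-negative, convex, nonincreasing functions of a count. So all four factors are non-negative and nonincreasing in $U$. Integrating over $m$ shows that $g_S$ is monotone and submodular.

The same holds for $|U\cap S|$, and for $\varphi(|U|)$ because $\varphi$ is concave and nondecreasing. All three functions vanish at $\emptyset$. Each map $X\mapsto N_X(v)$ preserves unions, so composing with it preserves monotone submodularity. ■

Let $F_S(U)=h_S(E[U])$, and define the nondecreasing function
$$\Psi(\ell)=\ell\big(\Gamma(0,0)-\Gamma(0,\ell)+2\varphi(\ell)\big).$$

**Lemma 2.** *We have $F_S(S)\ge|S|^2$. If $|U\cap S|\le t(|U|)$, then $F_S(U)=\Psi(|U|)$.*

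**Proof.** Let $\ell=|U|$ and $j=|U\cap S|$. The set $N_{E[U]}(v)$ equals $U$ for $v\in U$ and is empty otherwise. Thus
$$F_S(U)=\ell\,\Gamma(0,0)-\ell\,\Gamma(j,\ell)+j^2+2(\ell-j)\varphi(\ell).\tag{2}$$
This gives the first claim.

For the second, assume $\ell\ge1$, as the empty set is trivial. Since $t(m)\ge j$ for all $m\ge\ell$, the substitution $m=\ell z$ gives
$$\ell\,\Gamma(j,\ell)=\int_1^\infty(t(\ell z)-j)^2\,\frac{2(z-1)}{z^3}\,dz=\ell\,\Gamma(0,\ell)-2j\varphi(\ell)+j^2 .$$
Here we used $\int_1^\infty2(z-1)z^{-3}dz=1$. Inserting this into (2) cancels every term containing $j$. ■

**Lemma 3.** $\Psi(k)\le120\,\bar\rho\,k^2$.

**Proof.** Let $I=\int_k^\infty t(m)m^{-2}dm$. Then $t(k)\le kI$ and $\varphi(k)\le2kI$. Using $t(m)\le m$ and the monotonicity of $t$,
$$\Gamma(0,0)-\Gamma(0,k)\le2\int_0^k\frac{\min\{m,t(k)\}^2}{m^2}\,dm+2kI\le4t(k)+2kI\le6kI.$$
Hence $\Psi(k)\le10k^2I$.

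Split $I$ at $Lk$ and $n$. On the three pieces, bound $t$ by its fourth, third and second terms, respectively. This yields
$$I\le\Big(\frac{\lambda}{k\ln L}+\kappa L\Big)+\Big(\frac{\lambda}{Lk}+3\kappa L\Big)+\kappa\le\frac{2\lambda}{k\ln L}+5\kappa L\le12\bar\rho .\qquad■$$

**We now prove Theorem 1.** Let $S$ be a uniformly random $k$-set. Fix $U$ of size $\ell$, and let $j=|U\cap S|$. Since $\mathbb E\binom ji\le\binom\ell i\kappa^i$, the binomial theorem gives $\mathbb E\,\gamma^j\le\exp(\gamma\kappa\ell)$ for $\gamma>1$. By Markov's inequality,
$$\Pr\Big[j>\frac{\lambda+\gamma\kappa\ell}{\ln\gamma}\Big]\le\exp(-\lambda).$$
Take $\gamma=3$ and $\gamma=L$, and note that $j\le\min\{\ell,k\}$ always holds. We obtain $\Pr[j>t(\ell)]\le2\exp(-\lambda)$.

Fix the algorithm's random choices and run it on $h_\emptyset$, where every answer is $\Psi(|U|)$. Its queries and its output form at most $Q+1$ sets, none depending on $S$. With probability at least $1-2/n$, all of them satisfy the condition of Lemma 2.

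In that event the algorithm behaves identically on $h_S$. It obtains at most $\Psi(k)$, while $\mathrm{OPT}\ge k^2$. Its ratio, averaged over $S$ and its random choices, is therefore at most $120\bar\rho+2/n=O(\rho(n,Q))$. Some fixed $S$ satisfies the same bound. ■

### 7.2 Lemmas Common to Both Algorithms

Write $h(X\mid Y)=h(X\cup Y)-h(Y)$. Monotonicity and submodularity give
$$h\Big(Y\cup\bigcup_iX_i\Big)\le h(Y)+\sum_ih(X_i\mid Y).\tag{3}$$

Let $O$ be an optimal item set. Order $E[O]$ arbitrarily, and let $y_e$ be the marginal value of $e$ given its predecessors, as in [Edmonds, 1970]. Then
$$y(E[O])=\mathrm{OPT},\qquad y(X)\le h(X)\quad\text{for }X\subseteq E[O].$$
Let $d_v$ be the total $y$-weight of the edges of $E[O]$ at $v$, and let $d(A)=\sum_{v\in A}d_v$. Let $a_0$ be the best value recorded in lines 1–2.

**Lemma 4.** *Every item has $d_v\le4a_0$. If Complete$(A)$ is run with $C(A)\le1/2$, the returned utility is at least $d(A)/34$.*

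**Proof.** Let $m$ be the best value recorded by Complete$(A)$. Let $P=\{v\in O\setminus A:c_v\le b/2\}$ and $X=E[A]\cup\bigcup_{v\in P}E[A+v]$.

If the loop runs out of items, then $h(X)\le m$. Otherwise it spends more than $b/2$, so at some step the largest gain per cost is at most $2m/b$. Applying (3) with $Y=E[U]$ at that step gives
$$h(X)\le m+2m\,C(P)/b .$$

Suppose $A=\{u\}$ with $u\in O$. Then $C(O-u)\le b$, so $h(X)\le3m$. At most one item $v\in O-u$ lies outside $P$, and $\{u,v\}$ is recorded. Thus $d_u\le4m\le4a_0$. Items outside $O$ have $d_v=0$.

Suppose $C(A)\le1/2$. Then $h(X)\le5m$, and at most three items of $O\setminus A$ lie outside $P$. So the edges of $E[O]$ touching $A$ have $y$-weight at most $5m+12a_0$. Each is counted at most twice in $d(A)$. ■

If $a_0=0$, then $\mathrm{OPT}=0$, so assume $a_0>0$. Line 1 records all singletons and pairs in $M$. Hence $F(U)\le n^2a_0$ for $U\subseteq M$.

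Lines 3–4 make $O(n^2)$ estimates, each averaging samples of absolute value at most $n^3a_0$. By Hoeffding's inequality, an estimate errs by more than $\eta=a_0/n^2$ with probability at most $2\exp(-n/2)$. Call an outcome of lines 3–4 *accurate* if no estimate errs by more than $\eta$. This event has probability $1-o(1)$.

**Fix an accurate outcome, and let $a\ge a_0$ be the conditional expected utility returned.**

**Lemma 5.** *Every call Seed$(q)$ in either algorithm satisfies $\sum_vq_vd_v\le35a$. Moreover,*
$$\mathrm{OPT}\le y(E[O\cap M])+O(n^{1/3}a).$$

**Proof.** Each such $q$ satisfies $\sum_vc_vq_v\le1/8$ and is supported on items of cost at most $n^{-1/3}$. Since $\exp(z)\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(n^{1/3}C(A))\le\exp(n^{1/3}/4)$. Therefore
$$\Pr[C(A)>1/2]\le\exp(-n^{1/3}/4).\tag{4}$$
By Lemma 4, $\sum_vq_vd_v=\mathbb E\,d(A)\le34a+4na_0\exp(-n^{1/3}/4)\le35a$.

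Applied to line 6, this bounds the total $d$-weight of the items of cost at most $n^{-2/3}$ by $280n^{1/3}a$. At most $n^{1/3}$ items of $O$ cost more than $n^{-1/3}$, and each has $d_v\le4a$. ■

For $u\in M'$ and $Z=B\cup W_x$, define
$$H_u(x)=\mathbb E[F(Z+u)-F(Z-u)].$$
If an edge $e$ joins distinct $u,v\in M'$ in either direction, define
$$K_{uv}(x)=K_e(x)=\mathbb E\,h\big(e\mid E[Z+u+v]-e\big).$$
A DAG has at most one such edge. If there is none, set $K_{uv}(x)=0$. Sums over $v$ involving $K_{uv}$ or $D_{uv}$ range over $M'-u$.

**Lemma 6.** *We have $\Phi(B)\le2a$, and $H_u(1)\le10ac_u$ for all $u\in M'$.*

**Proof.** Since $C(B^*)\le1/2$, line 5 and the bound (4) for $q=p$ give
$$\Phi(B)\le\Phi(B^*)\le a+n^2a_0\exp(-n^{1/3}/4)\le2a.$$
If $B^*=M$, then $M'$ is empty. Otherwise $C(B^*)>1/4$, so some step of line 3 has true gain per cost at most $8a$. By accuracy and the choice of $B$, every $u\in M'$ satisfies
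$$(1-p_u)H_u(1)=\Phi(B+u)-\Phi(B)\le(8a+2\eta)c_u\le9ac_u.$$
Finally, $p_u\le1/10$. ■

The difference $K_{uv}-D_{uv}$ is the masking discussed in Section 4. The next lemma bounds its total over all scales.

**Lemma 7.** *For distinct $u,v\in M'$ and every scale $x$, we have $D_{uv}(x)\le K_{uv}(x)$. Moreover,*
$$\sum_vp_vK_{uv}(x)\le\frac{H_u(x)}x\le H_u(1),\tag{5}$$
$$\int_1^{n^{1/6}}\sum_vp_v\big(K_{uv}(x)-D_{uv}(x)\big)\frac{dx}x\le H_u(1).\tag{6}$$

**Proof.** The sets $E[Z+u-v]$ and $E[Z-u+v]$ intersect in $E[Z-u-v]$. Their union is $E[Z+u+v]$ without the edge joining $u$ and $v$. Submodularity therefore gives $D_{uv}\le K_{uv}$.

The random variable defining $K_{uv}$ does not depend on whether $v\in Z$. Hence $x\sum_vp_vK_{uv}(x)$ is the expectation of
$$\sum_eh\big(e\mid E[Z+u]-e\big),$$
where $e$ ranges over the edges joining $u$ to $(Z\cap M')-u$. These are distinct edges of $E[Z+u]\setminus E[Z-u]$. By submodularity, the sum is at most $F(Z+u)-F(Z-u)$. This proves the first inequality of (5).

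The quantities $H_u$ and $D_{uv}$ are first and second partial derivatives of the multilinear extension of $F$ [Calinescu et al., 2011]. The chain rule gives $H_u'(x)=\sum_vp_vD_{uv}(x)$. Thus
$$\Big(\frac{H_u(x)}x\Big)'=\frac1x\Big(H_u'(x)-\frac{H_u(x)}x\Big)\le-\frac1x\sum_vp_v\big(K_{uv}(x)-D_{uv}(x)\big)\le0 .$$
This proves the rest of (5). Integrating and using $H_u\ge0$ proves (6). ■

Let $O'=O\cap M'$, and let $E'$ be $E[O']$ without its self-cycles.

**Lemma 8.** *For every scale $x$,*
$$\mathrm{OPT}\le\sum_{e\in E'}\min\{y_e,K_e(x)\}+O(n^{1/3}a).$$

**Proof.** By (5) and Lemma 6,
$$\frac d{dx}\mathbb E\,F(Z)=\sum_{u\in M'}p_uH_u(x)\le\frac{10ax}8 ,$$
so $\mathbb E\,F(Z)\le2a+ax^2$. Let $R=E[Z]\cup\bigcup_{u\in O'}E[Z+u]$. By (3),
$$\mathbb E\,h(R)\le\mathbb E\,F(Z)+\sum_{u\in O'}H_u(x)\le13ax^2\le13n^{1/3}a.$$

Since $B\subseteq Z$, the set $R$ contains $E[O\cap M]\setminus E'$. For $e=(u,v)\in E'$, it also contains $E[Z+u+v]-e$, so $\mathbb E\,h(e\mid R)\le K_e(x)$.

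Let $X$ consist of $E[O\cap M]\setminus E'$ and the edges $e\in E'$ with $y_e>K_e(x)$. By (3),
$$y(X)\le h(X)\le\mathbb E\,h(R)+\sum_{e\in X\cap E'}K_e(x).$$
Add $y(E'\setminus X)$ to both sides and apply Lemma 5. ■

**Lemma 9.** *If $r_u\le11ac_u$ for all $u\in M'$, then $\sum_{e\in E'}\min\{y_e,w_e\}=O(n^{1/3}a)$.*

**Proof.** For $e=(u,v)$, let $b_e=2a(c_u+c_v)$. Line 2 either covers $E[M]$ or spends more than $1/2$. In both cases, at some moment its set $U$ satisfies $F(U)\le a$ and $h(e\mid E[U])\le b_e$ for all $e\in E'$. Applying (3) to the edges with $y_e>b_e$ gives
$$\sum_{e\in E'}(y_e-b_e)^+\le a.\tag{7}$$

Let $E''=\{(u,v)\in E':d_v>n^{1/3}ac_v\}$. Since $C(O)\le1$, we have $y(E'\setminus E'')\le n^{1/3}a$. Multiply the inequality $\sum_vq^u_vd_v\le35a$ of Lemma 5 by $c_u$, and sum over $u\in O'$. This yields
$$\sum_{(u,v)\in E''}c_uc_vq^u_v\le35n^{-1/3}.\tag{8}$$

Consider $e=(u,v)\in E''$. If $q^u_v<1$, then $p_v\ge n^{-2/3}/8$ and the bound on $r_u$ give
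$$c_uc_vq^u_v\ge\frac{p_vw_e}{88a}\ge\frac{w_e}{704\,a\,n^{2/3}} .$$
If $q^u_v=1$, then $c_u,c_v>n^{-2/3}$ gives $c_uc_vq^u_v\ge b_e/(4an^{2/3})$. Together with (8), the two cases imply
$$\sum_{e\in E''}\min\{w_e,b_e\}=O(n^{1/3}a).$$
Finally, $\min\{y_e,w_e\}\le\min\{w_e,b_e\}+(y_e-b_e)^+$, so (7) completes the proof. ■

### 7.3 Proof of Theorem 2

SetBM queries only $F$. It makes $O(n^{13}+n^2N)=o(Q)$ queries, with polynomial work per query. Set
$$\tau=\frac14\sqrt{\frac{L\ln N}{n\ln L}}=\Theta(\rho(n,Q)),\qquad\theta=\frac L{n\tau}.$$
The upper bound on $Q$ ensures $\tau\le n^{-1/3}$.

Given $B$, inequality (6) and Markov's inequality show that, with probability at least $1/2$, the scale drawn in line 4 satisfies
$$\sum_{u\in O'}\sum_vp_v\big(K_{uv}(x)-D_{uv}(x)\big)\le\frac{12}L\sum_{u\in O'}H_u(1).\tag{9}$$
So, with probability at least $1/3$, the outcome of lines 3–4 is accurate and satisfies (9). Fix such an outcome. It suffices to prove $\mathrm{OPT}=O(a/\tau)$. We bound the sum in Lemma 8 by splitting the edges $(u,v)\in E'$ according to $c_v$.

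**Case 1: $c_v\le\theta$.** By accuracy and Lemma 7, every estimated weight satisfies
$$D_{uv}(x)-\eta\le w_{uv}\le K_{uv}(x)+\eta .$$
By (5) and Lemma 6, $r_u\le10ac_u+n\eta\le11ac_u$, so Lemma 9 applies. For $e=(u,v)$ we also have
$$\min\{y_e,K_e(x)\}\le\min\{y_e,w_e\}+\big(K_{uv}(x)-D_{uv}(x)\big)+\eta .$$
In this case $p_v\ge1/(8n\theta)$. By (9) and Lemma 6, the middle terms sum to at most $8n\theta\cdot120a/L=960a/\tau$. The terms $\eta$ sum to at most $a$. These edges therefore contribute $O(n^{1/3}a+a/\tau)$.

**Case 2: $c_v>\theta$.** Let $P=\{v\in O':c_v>\theta\}$. These edges contribute at most $d(P)$. Put $\mu=\tau\,d(P)$. We show that $\mu=O(a)$, so we may assume $\mu>64a$.

Let $Y$ contain each item of $P$ independently with probability $\tau$. Then $d(Y)$ has mean $\mu$ and variance at most $4a\mu$, and $\mathbb E\,C(Y)\le\tau$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
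$$d(Y)\ge\mu/2\quad\text{and}\quad C(Y)\le4\tau.\tag{10}$$

We compare $Y$ with $A\cap P$, where $A$ is one sample in line 8. For $v\in P$, we have $\tau/p_v=8Lc_v/\theta>1$. Since $c_v/\theta>1$,
$$\ln\frac\tau{p_v}\le\frac{c_v}\theta\ln(8L)\le\frac{2c_v\ln L}\theta .$$
Fix a subset $Y_0\subseteq P$ satisfying (10). Then
$$\frac{\Pr[A\cap P=Y_0]}{\Pr[Y=Y_0]}\ge\prod_{v\in Y_0}\frac{p_v}\tau\ge\exp\Big(-\frac{8\tau\ln L}\theta\Big)=N^{-1/2}.$$
Independently, $C(A\setminus P)\le1/4$ with probability at least $1/2$, by Markov's inequality.

Thus one sample has $C(A)\le1/2$ and $d(A)\ge\mu/2$ with probability at least $N^{-1/2}/4$. With probability at least $1/2$, one of the $N$ samples has both properties. Lemma 4 then gives $a\ge\mu/136$.

Combining the two cases with Lemma 8 gives $\mathrm{OPT}=O(n^{1/3}a+a/\tau)=O(a/\tau)$. ■

### 7.4 Proof of Theorem 3

SwapBM makes $O(n^{13})$ queries, with polynomial work per query. Fix an accurate outcome of lines 3–4.

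Let $e=(u,v)\in E[M']$ with $u\ne v$. Since $G$ is a DAG, $(v,u)\notin E$. Hence $E(\sigma^+)=E(\sigma^-)+e$, and
$$T_{uv}=\mathbb E\,h\big(e\mid E(\sigma^-)\big).$$
As $E(\sigma^-)\subseteq E[Z+u+v]-e$, submodularity gives $T_{uv}\ge K_e(1)$. Therefore $w_e\ge K_e(1)-\eta$.

Next fix $u\in M'$ and $Z$. List the out-neighbors of $u$ in $(Z\cap M')-u$ as $v_1,v_2,\dots$ in reverse topological order. Define
$$X_i=E[Z-u]\cup\{(u,v_1),\dots,(u,v_i)\}.$$
The sequence $\sigma^-$ for the edge $(u,v_i)$ keeps $Z-u$ sorted and places $u$ before $v_1,\dots,v_{i-1}$. It therefore induces all of $X_{i-1}$, and
$$f(\sigma^+)-f(\sigma^-)\le h(X_i)-h(X_{i-1}).$$
These bounds telescope to at most $F(Z+u)-F(Z-u)$.

The random variable defining $T_{uv}$ does not depend on whether $v\in Z$. Taking expectations thus gives $\sum_vp_vT_{uv}\le H_u(1)$, where $v$ ranges over the out-neighbors of $u$ in $M'-u$. By Lemma 6, $r_u\le10ac_u+n\eta\le11ac_u$.

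Lemma 8 with $x=1$ and Lemma 9 now give
$$\mathrm{OPT}\le\sum_{e\in E'}\min\{y_e,w_e\}+n^2\eta+O(n^{1/3}a)=O(n^{1/3}a).$$
Accurate outcomes have probability $1-o(1)$, so the ratio is $\Omega(n^{-1/3})$. ■

### 7.5 Proof of Theorem 4

For the impossibility result, take $E=V\times V$ and define $h_S$ by (1). Lemma 1 holds with the same proof. Any sequence $s$ with item set $U$ induces the self-cycles of $U$ and one edge between each pair of its items. Thus $N_{E(s)}(v)=U$ for all $v\in U$, and $f(s)$ is given by (2) whatever the order. The argument of Section 7.1 now applies to arbitrary queries.

For the algorithm, number the items of $G$ arbitrarily. Let $E_1=\{(u,v)\in E:u\le v\}$ and $E_2=\{(u,v)\in E:u\ge v\}$. Both define DAGs. Listing $U$ in increasing order induces exactly $E_1[U]$, and listing it in decreasing order induces exactly $E_2[U]$.

We can therefore run SetBM on both DAGs by querying $f$, using $o(Q)$ queries in total. If $O$ is the item set of an optimal sequence, then
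$$\mathrm{OPT}\le h(E_1[O])+h(E_2[O]).$$
One of the two instances thus has optimum at least $\mathrm{OPT}/2$. By Theorem 2, the better of the two outputs has ratio $\Omega(\rho(n,Q))$. ■
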